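\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\taum}{\tau_\mathrm{mem}}
\newcommand{\taus}{\tau_\mathrm{syn}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lp}{l_\mathrm{p}}

\begin{document}
\title{Event-Based Backpropagation with Noisy Thresholds gives\\ Bounded, Unbiased Gradients through Spike Creation and Deletion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
EventProp differentiates the loss of a leaky integrate-and-fire network at weights where the spike times vary smoothly.
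It misses the jumps of the loss that occur when spikes are created or deleted, and it can be unbounded near them.
We remove both limitations at the price of an arbitrarily small threshold noise.
We consider recurrent networks in which a neuron redraws its threshold, with noise scale $\sigma$, whenever its potential starts to rise, and we allow any smooth loss of the EventProp form.
Our algorithm uses at most two simulations and one event-based backward pass, and its mean is the exact gradient of the expected loss at every weight matrix.
Its output is bounded by $M/\sigma$ times a fixed polynomial in the network size, duration, spike count and magnitudes of the data, where $M$ is a freely chosen clipping level that causes no bias.
The order $1/\sigma$ is optimal.
At weights where the noise-free network has only transversal, non-coincident spikes, and for sufficiently large fixed $M$, the output converges to the EventProp gradient with error $\mathcal O(\sigma)$.
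Integrating its mean along any path between two such weights gives the difference of the noise-free losses up to $\mathcal O(\sigma)$, including all jumps on the way.
\end{abstract}

\section{Introduction}
Can backpropagation tell a spiking network that it should fire one spike more, or one spike less?
Wunderlich and Pehle \cite{wp} showed how it can tell the network to move the spikes it already has.
For leaky integrate-and-fire neurons, their EventProp algorithm obtains the derivative of a loss with respect to the weight $w_{ji}$ as
\begin{equation}\label{eq:grad}
-\taus\sum_{\text{spikes from }i}\lambda_{I,j},
\end{equation}
where $\lambda_I$ solves an adjoint system whose neurons communicate only at spike times.

We show that the same sum, evaluated on a modified adjoint system, also accounts for the creation and deletion of spikes.
Under threshold noise, it is then an unbiased gradient of the expected loss at all weights, and it satisfies a polynomial bound even in deep or chaotic networks.

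\subsection*{Critical Weights in Spiking Networks}
The derivation of \eqref{eq:grad} uses the implicit function theorem at every threshold crossing.
It fails at critical weights, for example where a potential only touches the threshold.
The loss can jump there, so that the integral of the gradient along a path need not equal the change of the loss.
Moreover, each spike contributes a factor $1/\dot V$ to the backward pass.
This factor diverges near a tangency, and such factors multiply along chains of spikes.

A jump has no derivative, so a gradient that registers it must involve some averaging.
We average over a small random displacement of the threshold.
Noise alone does not repair EventProp: already for one neuron its average is biased and its variance can be infinite (Section~\ref{sec:example}).

\subsection*{Gated Backpropagation with a Probe Spike}
We add two ingredients.
A \emph{gate} stops the error signal at any spike whose time might be too sensitive to the weights.
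A \emph{probe} is a second simulation in which one spike is inserted at a randomly chosen point.
The resulting change of the loss enters the adjoint system as a single impulse.
Our main result gives a distribution of this point for which the impulse restores, in expectation, everything that was left out: created spikes, deleted spikes and the errors stopped by the gates.
One probe serves all weights at once.

\subsection*{Previous Work}
Exact spike time gradients go back to \cite{bohte}, and \cite{lee} gives a forward formulation.
EventProp has been extended to further losses \cite{nowotny}, to delays \cite{meszaros} and to general neuron models \cite{koenig,landsmeer}.
Pathwise derivatives for stochastic event models are obtained in \cite{chen,holberg}.
These results differentiate a given sequence of events.
The learning failures that can follow from ignoring spike deletion are documented in \cite{nowotny}.
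Klos and Memmesheimer \cite{klos} avoid disruptive spike changes by using other neuron models, in particular the quadratic integrate-and-fire neuron.
Surrogate gradients \cite{neftci}, relaxed point processes \cite{kajino} and bounded replacements of $1/\dot V$ \cite{bacho} accept a bias.
Likelihood ratio gradients for neurons with escape noise \cite{pfister} are unbiased, but do not backpropagate through spike times.
Firing intensities with a term proportional to the slope of the potential appear in \cite{plesser}.

We borrow several ideas from stochastic gradient estimation.
Adding a boundary term to a pathwise derivative is the principle of smoothed perturbation analysis \cite{gong}; see also \cite{lyy}.
Expressing a change of intensity through the effect of one extra event is the weak derivative approach \cite{pflug,gupta}, and following one sampled alternative path is used in \cite{arya}.
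Pathwise and likelihood ratio estimators are combined in \cite{wolf,parmas,suh}.

The closest result is that of Scheffler et al.\ \cite{scheffler}, who smooth a discontinuous simulator by parameter noise.
They obtain an unbiased estimator whose variance is small away from the discontinuities.
It contains the unclipped pathwise gradient, and its variance bounds assume that derivatives grow at most polynomially on each smooth piece, which fails at a threshold tangency.
Their explicit boundary formula requires the discontinuity surfaces to be known.
What is new here is an explicit correction that is read off from one trajectory of a recurrent spiking network, stays exact when spike time derivatives are clipped, and fits into the EventProp backward pass.
Exactness under clipping is what yields a polynomial bound at all weights.

\section{Results}
After fixing the model, we describe the algorithm, state its guarantees and illustrate them on one neuron.
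The proofs are in Section~\ref{sec:methods}.

\subsection{Network Model with Threshold Noise}
There are $N$ neurons and finitely many input lines, which carry finitely many spikes at fixed times in $(0,T)$.
The set of synapses is arbitrary, except that no neuron connects to itself.
The weights $w_{ji}$ from source $i$ to neuron $j$ form the parameter $W$; absent synapses have weight zero.
The initial state $x_0=(V(0),I(0))$ does not depend on $W$ and has all potentials below the threshold $\vartheta>0$.
We choose the unit of time so that $\taum,\taus\geq1$.

Fix a smooth nondecreasing function $h_0$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.
For $0<\sigma\leq1$, put
\[
h(v)=\frac1\sigma h_0\Big(\frac{v-\vartheta}{\sigma}\Big),\qquad H(v)=\int_{-\infty}^v h(u)\,\dd u .
\]
Table~\ref{tab:lif} defines the network.
Its firing rule is equivalent to the following one.
Whenever $V_n$ starts to rise from a value $v_0$, the neuron draws a threshold $\theta$ with $\mathbb P(\theta>v)=e^{H(v_0)-H(v)}$ for $v\geq v_0$, and it fires if it reaches $\theta$ during this rise.
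For $v_0\leq\vartheta$, the threshold is $\vartheta$ plus $\sigma$ times a positive random variable with a fixed law.
In the \emph{noise-free} network, a neuron fires whenever it reaches $\vartheta$.

\begin{table}[h!]
\centering
\begin{tabular}{lll}
\textbf{Free Dynamics} & \textbf{Firing Intensity} & \textbf{Jumps at a Spike of Source $m$}\\ \hline
\rule{0pt}{2.2\normalbaselineskip}%
$\begin{aligned}\taum\dot V&=-V+I\\ \taus\dot I&=-I\end{aligned}$ &
$r_n=h(V_n)\max(\dot V_n,0)$ &
$\begin{aligned}I_n^+&=I_n^-+w_{nm}\ \text{ for all }n\\ V_m^+&=0\ \text{ if $m$ is a neuron}\end{aligned}$
\end{tabular}
\caption{The network of \cite{wp} with threshold noise. Superscripts $\pm$ denote one-sided limits in time, and $[f]=f^+-f^-$.}\label{tab:lif}
\end{table}

Let $t_1<t_2<\dots$ be the spike times of the neurons in one run.
As in \cite{wp}, the loss is
\begin{equation}\label{eq:loss}
\Loss=\lp(t_1,t_2,\dots)+\int_0^T l_V(V(t),t)\dt .
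\end{equation}
Here $l_V$ is smooth.
For each vector of spike counts, $\lp$ is a smooth function of the spike times, listed neuron by neuron and ranging over all real values.
The functions for different counts may be unrelated, so spike count losses are included.
We write $\Loss_\sigma(W)=\E\Loss$ for the expected loss and $\Loss_0(W)$ for the noise-free loss.

\subsection{Gradient via Gated Backpropagation}
\paragraph{Gates}
Choose a clipping level $M\in[1,\infty]$.
Each neuron carries a counter $c_n$ that starts at $1$ and is constant between spikes of the network.
Define
\begin{equation}\label{eq:gate}
\chi_n=\one\{\dot V_n>0\},\qquad \gamma_n=\one\{\dot V_n>c_n/M\}.
\end{equation}
The gate of neuron $n$ is open when $\gamma_n=1$.
At a spike of source $m$, let $\bar a=\gamma_m^-c_m^-/\dot V_m^-$ if $m$ is a neuron and $\bar a=0$ if it is an input, and update
\begin{equation}\label{eq:counter}
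c_n^+=c_n^-+1+|w_{nm}|\,\bar a\ \text{ for each target $n$ of $m$},\qquad
c_m^+=\max(c_m^-,|I_m|\,\bar a)\ \text{ if $m$ is a neuron}.
\end{equation}

\paragraph{Probe}
A run determines three signed measures on $(0,T]$ for each neuron:
\begin{subequations}\label{eq:alpha}
\begin{align}
\alpha_n^V&=(\chi_n-\gamma_n)\Big(h'(V_n)\dot V_n-\frac{h(V_n)}{\taum}\Big)\dt-\sum_{t}h(V_n^+)\,[\gamma_n]\,\delta_t,\\
\alpha_n^I&=(\chi_n-\gamma_n)\frac{h(V_n)}{\taum}\dt,\\
\alpha_n^{\mathrm p}&=\sum_k h(V_n^+)\big(\gamma_n^+[\dot V_n]-[\chi_n\dot V_n]\big)\,\delta_{t_k}.
\end{align}
\end{subequations}
Here $\delta_t$ is a unit point mass, and the first sum is over the times at which the gate switches.
At $T$ we use the convention $\gamma_n^+=0$, $V_n^+=V_n^-$.
All three measures vanish where $V_n\leq\vartheta$.

Let $Z$ be the sum of their total variations over all neurons.
If $Z>0$, draw a type $y\in\{V,I,\mathrm p\}$, a neuron $n_*$ and a time $t_*$ with law $|\alpha^y_{n_*}|(\dd t_*)/Z$.
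Let $s=\pm1$ be the sign of the chosen measure at that point.
Copy the run up to and including $t_*$, insert a spike of $n_*$ at $t_*$, and continue according to Table~\ref{tab:lif} with fresh randomness.
If this second run has loss $\Loss'$, the impulse is
\begin{equation}\label{eq:A}
A=sZ(\Loss'-\Loss).
\end{equation}
If $Z=0$, there is no second run and no impulse.
The backward pass along the first run is given in Table~\ref{tab:adj}, and Algorithm~\ref{alg} collects the steps.

\begin{table}[h!]
\centering
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{ll}
\hline
\textbf{Free Dynamics} & $\taum\lambda_V'=-\lambda_V-\partial l_V/\partial V,\qquad \taus\lambda_I'=-\lambda_I+\lambda_V$\\
\textbf{Neuron $m$ fires at $t_k$} &
$\displaystyle\lambda_{V,m}^-=\frac{\gamma_m^-}{\taum\dot V_m^-}\Big(I_m\lambda_{V,m}^++\sum_n w_{nm}(\lambda_{V,n}^+-\lambda_{I,n})+e_k\Big)$\\
& with $e_k=\partial\lp/\partial t_k+l_V^--l_V^+$\\
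\textbf{Impulse of type $V$} & subtract $A/\taum$ from $\lambda_{V,n_*}$ at $t_*$, after any spike jump there\\
\textbf{Impulse of type $I$} & subtract $A/\taus$ from $\lambda_{I,n_*}$ at $t_*$\\
\textbf{Impulse of type $\mathrm p$} & add $A$ to $e_k$, where $t_k=t_*$\\ \hline
\end{tabular}
\caption{The gated adjoint system, solved backwards from $\lambda_V=\lambda_I=0$ at $T$. A prime on $\lambda$ means $-\dd/\dd t$, and ``after'' refers to the backward order. There are no other jumps. With open gates, no impulse and all spikes at $\vartheta$, this is the system of \cite{wp}, because then $I_m=\taum\dot V_m^-+\vartheta$.}\label{tab:adj}
\end{table}

\begin{algorithm}[h!]
\caption{Gated EventProp with one probe.}\label{alg}
\begin{algorithmic}[0]
\Require Network, input spikes, loss, noise scale $\sigma$, clipping level $M$
\State Simulate Table~\ref{tab:lif} with the counters \eqref{eq:counter} \Comment{Forward pass}
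\State \quad keep $t_k$, $I_m$ and $\gamma_m^-/\dot V_m^-$ at each spike; accumulate $Z$ and draw $(y,n_*,t_*)$
\State If $Z>0$, simulate the run with the inserted spike and form $A$ \Comment{Probe}
\State Solve Table~\ref{tab:adj} along the first run \Comment{Backward pass}
\State \Return $G_{ji}=-\taus\sum_{\text{spikes from }i}\lambda_{I,j}$ for every synapse $i\to j$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Consider the network of Table~\ref{tab:lif} with $0<\sigma\leq1$ and a loss of the form \eqref{eq:loss}.
\begin{enumerate}
\item[(a)] $\Loss_\sigma$ is continuously differentiable on the whole weight space. For every $W$ and every $M\in[1,\infty]$, the output of Algorithm~\ref{alg} is integrable and
\[
\E\,G=\nabla\Loss_\sigma(W).
\]
\item[(b)] Let $K$ be the number of spikes in the first run, inputs included, and put
\[
B=1+T+K+\|x_0\|_\infty+K\max_{j,i}|w_{ji}|.
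\]
Let $\Lambda$ bound the absolute values of $\lp$, $l_V$ and their first partial derivatives along both runs. If $M<\infty$, then almost surely
\[
\max_{j,i}|G_{ji}|\leq 21\,\Lambda NB^4\,\frac{M}{\sigma}.
\]
\end{enumerate}
\end{theorem}

The theorem assumes nothing about tangencies, near-coincident spikes or the stability of the dynamics.
If $B$ and $\Lambda$ have polynomial bounds valid for all runs, Hoeffding's inequality shows that polynomially many repetitions give every component of $\nabla\Loss_\sigma$ to inverse polynomial accuracy, with high probability.

The additional work is event-based.
Between two spikes that affect a neuron, its gate switches at most twice (Section~\ref{sec:bound}).
Its share of \eqref{eq:alpha} therefore takes a bounded number of one-dimensional root searches and integrals.
The probe can be drawn during the forward pass by keeping one candidate, which each new piece of the measures replaces with probability equal to its share of the mass seen so far.
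As in EventProp, a voltage loss also requires $\partial l_V/\partial V$ along the first run.

\subsection{The Noise-Free Limit}
Call $W$ \emph{regular} if, in the noise-free network, potentials reach $\vartheta$ only with $\dot V^->0$, only one at a time, and neither at an input time nor at $T$.
Otherwise call it \emph{critical}.
At regular weights, $\nabla\Loss_0$ is the EventProp gradient.
The next theorem recovers this gradient and also the jumps that it omits.

\begin{theorem}\label{thm:limit}
The following hold as $\sigma\to0$. Constants may depend on the network, the loss, the weights and $p$, but not on $\sigma$ or $M$.
\begin{enumerate}
\item[(a)] For each regular $W$ there are $M_0,\eta>0$ with this property. If $M_0\leq M\leq1/\sigma$, then with probability $1-\mathcal O(e^{-\eta/\sigma})$ every spike has an open gate and $Z=0$, so that Algorithm~\ref{alg} is EventProp on the sampled run. Moreover, for every $1\leq p<\infty$,
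\[
\big(\E\|G-\nabla\Loss_0(W)\|^p\big)^{1/p}=\mathcal O(\sigma).
\]
\item[(b)] Let $\Gamma$ be any $C^1$ path between regular weights $W_0$ and $W_1$. It may pass through critical weights. For every $M$,
\[
\int_\Gamma\E\,G\cdot\dd W=\Loss_0(W_1)-\Loss_0(W_0)+\mathcal O(\sigma).
\]
\item[(c)] If the critical weights form a null set, then $\E\,G$ converges, as a distribution in $W$, to the distributional gradient of $\Loss_0$. The hypothesis holds for every architecture and almost every $x_0$. It also holds for every feed-forward architecture with $x_0=0$.
\end{enumerate}
\end{theorem}

\subsection{A Single Neuron}\label{sec:example}
Let one neuron start at rest and receive one input spike with weight $w>0$.
Until it fires, its potential is $w\kappa(t)$, where $\kappa$ has a single nondegenerate maximum $\hat\kappa$ at a time $\hat t$, which we assume is less than $T$.

First let the loss be $1$ if the neuron stays silent and $0$ otherwise.
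EventProp returns zero on every run, whereas $\Loss_\sigma(w)=e^{-H(w\hat\kappa)}$.
At $w\hat\kappa=\vartheta+\sigma$ we have $h=1/\sigma$ and $H\leq1$, so
\[
|\Loss_\sigma'(w)|\geq\frac{\hat\kappa}{e\sigma}.
\]
Thus averaged EventProp is biased.
Also, no unbiased estimator can satisfy a bound $o(1/\sigma)$ uniformly over bounded weights, so for fixed $M$ the order in Theorem~\ref{thm:main}(b) is optimal.

Next keep this weight, and let the loss be the first spike time, or $T$ if there is none.
Take $\sigma$ small enough that the potential stays below $\vartheta$ after a reset.
On a run with a spike at $t$, both EventProp and Algorithm~\ref{alg} with $M=\infty$ return $-\kappa(t)/(w\dot\kappa(t))$.
Their second moment is at least
\[
\int_{\{t<\hat t\,:\,w\kappa(t)>\vartheta\}} h(w\kappa)\,e^{-H(w\kappa)}\,\frac{\kappa^2}{w\dot\kappa}\dt=\infty,
\]
since $\dot\kappa$ vanishes linearly at $\hat t$.
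The probe alone therefore removes the bias but leaves an infinite variance, which the gates remove.

\section{Discussion}
The sum \eqref{eq:grad} can carry the whole gradient of a network with noisy thresholds, including the part due to changes in the number of spikes.
The correction is easiest to interpret for $M=\infty$.
It is then concentrated at the turning points of the potentials above $\vartheta$, where a rise that lasts until $T$ counts as ending in a peak.
A peak contributes $h(V)$, times the derivative of its height, times the expected change of the loss if the neuron were to fire there.
A trough contributes the same expression with the opposite sign.
This resembles a surrogate gradient, but it involves a finite difference of losses and it is exact.

For finite $M$, a spike with a closed gate is held in place, and the change of its firing probability is accounted for by the probe.
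Clipping therefore affects the variance and leaves the mean unchanged.

There are limits to these results.
Exact unbiasedness concerns $\Loss_\sigma$, and the noise-free loss is reached in the sense of Theorem~\ref{thm:limit}.
We have not proved that the critical set is null for recurrent networks started exactly at rest; only Theorem~\ref{thm:limit}(c) needs this.
A neuron that never exceeds $\vartheta$ is never probed.
Finally, the counters ignore cancellation and decay, so they may close gates unnecessarily, and we report no training experiments.
Choosing $\sigma$ and $M$ in practice remains to be studied.

\section{Methods}\label{sec:methods}
\subsection{Partial Derivatives with Prescribed Spike Shifts}\label{sec:partial}
\paragraph{Histories}
An \emph{event} is a neuron spike, the arrival of all input spikes that share one time, or the terminal time $T$.
A \emph{history} is a finite time-ordered sequence of events that skips no input.
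Its \emph{word} is the sequence with the neuron spike times omitted.
A history is \emph{feasible} if each neuron spike occurs at a potential of at least $\vartheta$.
Runs, probe runs and noise-free runs are all feasible.

Let $W$ range over a bounded open set, and let $k(t)$ count the neuron spikes of a feasible history up to time $t$.
The positive part of $V_n$ grows at rate at most $|I_n|$ and loses at least $\vartheta$ at each spike of $n$.
Since $|I_n(t)|\leq C(1+k(t))$, we get $k(t)\leq C'+C'\int_0^tk(u)\,\dd u$.
By Gronwall's inequality, feasible histories have at most $K_0$ neuron spikes, where $K_0$ does not depend on $\sigma$.
In particular there are finitely many feasible words, and states and losses are uniformly bounded.

\paragraph{Shifts}
Fix a synapse $i\to j$.
For a fixed word, the state on each inter-event interval and the loss are smooth functions of $W$ and the spike times.
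Given numbers $a_k$, define the directional derivative
\[
D=\frac{\partial}{\partial w_{ji}}+\sum_ka_k\frac{\partial}{\partial t_k}.
\]
When applied to a function of the running time $t$, it acts at fixed $t$.
Inputs and the terminal event have shift $a=0$.
Between events, $(DV,DI)$ obeys the free dynamics of Table~\ref{tab:lif}.
Differentiating the jumps at a spike of source $m$ with shift $a$ gives
\begin{subequations}\label{eq:jumps}
\begin{align}
DV_n^+&=DV_n^--[\dot V_n]\,a=DV_n^--\frac{w_{nm}}{\taum}a &&(n\neq m),\label{eq:jumpV}\\
DV_m^+&=-\frac{I_m}{\taum}a &&(m\text{ a neuron}),\\
DI_n^+&=DI_n^-+\frac{w_{nm}}{\taus}a+\one\{n=j,\ m=i\}.
\end{align}
\end{subequations}
We choose the shifts recursively. If neuron $m$ fires at $t_k$, then
\begin{equation}\label{eq:shift}
a_k=-\gamma_m^-\,\frac{DV_m^-}{\dot V_m^-}.
\end{equation}
An open gate gives the usual derivative of a threshold crossing time, and a closed gate holds the spike in place.
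Neither the shifts nor the gates will ever be differentiated with respect to $W$ or to earlier spike times.
By the Leibniz rule,
\begin{equation}\label{eq:DL}
D\Loss=\int_0^T\frac{\partial l_V}{\partial V}\cdot DV\dt+\sum_k\Big(\frac{\partial\lp}{\partial t_k}+l_V^--l_V^+\Big)a_k .
\end{equation}

\paragraph{Integrability}
Let $u_k>0$ be the slope $\dot V^-$ of the firing neuron at $t_k$.
By induction on \eqref{eq:jumps} and \eqref{eq:shift}, the quantities $DV$, $DI$ and $a_k$ are bounded by $C\prod_k(1+1/u_k)$.
For each word, the density of the spike times is at most $\prod_k(u_k/\sigma)$.
The product of these two bounds is bounded.
Hence the suprema of $|DV|$, $|DI|$ and $|a_k|$ over a run are integrable, even for $M=\infty$.
Together with the deterministic bound on $Z$ in Section~\ref{sec:bound}, this justifies the expectations below.

\subsection{Adjoint Method with an Impulse}
Let $X$ be $DV_{n_*}^-(t_*)$, $DI_{n_*}(t_*)$ or the shift of the spike at $t_*$, according to whether the probe has type $V$, $I$ or $\mathrm p$.
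Put $AX=0$ if there is no probe.
We claim that
\begin{equation}\label{eq:dual}
G_{ji}=D\Loss+AX .
\end{equation}
The calculation follows that of \cite{wp}.
Put $\Psi=\taum\lambda_V\cdot DV+\taus\lambda_I\cdot DI$.
It vanishes at $0$ and just after $T$, and the free dynamics give $\dot\Psi=(\partial l_V/\partial V)\cdot DV$.
If neuron $m$ fires at $t_k$, then \eqref{eq:jumps} gives
\begin{align*}
[\Psi]&=-\taum\lambda_{V,m}^-DV_m^--a_k\Big(I_m\lambda_{V,m}^++\sum_nw_{nm}(\lambda^+_{V,n}-\lambda_{I,n})\Big)+\taus\lambda_{I,j}\one\{m=i\}\\
&=a_ke_k+\taus\lambda_{I,j}\one\{m=i\},
\end{align*}
where the second line uses Table~\ref{tab:adj} and \eqref{eq:shift}.
An input spike contributes only the last term.
An impulse of type $V$ or $I$ adds a jump $AX$ to $\Psi$ in forward time, and one of type $\mathrm p$ adds $AX$ through $e_k$.
The total change of $\Psi$ is zero, which by \eqref{eq:DL} is \eqref{eq:dual}.

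\subsection{Derivation of the Gradient}
For a history $\omega$, let $U(\omega)$ be the expected loss when the network continues from the last event of $\omega$.
Along a run, let $Q(t)$ be the conditional expectation of $\Loss$ given the run up to and including $t$.
Let $U_n(t)$ be the value of $U$ at that history with a spike of $n$ appended at $t$, and put $\Delta_n=U_n-Q$.
Define
\[
\varphi_n=h(V_n)\,DV_n,\qquad q_n=\gamma_n\varphi_n .
\]
Let $\nu_n$ be the signed measure given by
\begin{equation}\label{eq:nu}
\nu_n=Dr_n\dt-\dd q_n\quad\text{between events},\qquad
\nu_n(\{t\})=-[q_n]-[r_n]\,a\quad\text{at an event with shift }a,
\end{equation}
where $\dd q_n$ is the Stieltjes measure and $q_n^+=0$ at $T$.

\begin{proposition}\label{prop}
$\Loss_\sigma$ is $C^1$, and at every $W$,
\[
\frac{\partial\Loss_\sigma}{\partial w_{ji}}=\E\Big(D\Loss+\sum_n\int\Delta_n\,\dd\nu_n\Big).
\]
\end{proposition}
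The next five paragraphs prove the proposition.

\paragraph{Regularity}
Switch off all further firing in histories with more than $K_0$ neuron spikes.
This does not affect feasible histories.
We show that, for each word, $U$ is a $C^1$ function of $W$ and the spike times.
The formulas for the state and the loss, and the formula below, make sense for arbitrary real spike times if integrals are oriented.
So no one-sided derivatives are needed.

If the word is complete or firing is switched off, $U$ is a loss for a fixed word and is smooth.
For the finitely many other words, use backward induction on the length.
Let the last event of $\omega$ occur at $t_0$, with $t_0=0$ for the empty history, and let $b$ be the next input time or $T$.
Continue the state freely from $t_0$.
Along this continuation, $U_n(t)=U(\omega,(n,t))$.
Write $U_b$ for the value of $U$ after appending the event at $b$, and let $S(t)=\exp(-\int_{t_0}^t\sum_nr_n)$ be the probability that no neuron has fired by $t$.
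Conditioning on the next event gives
\begin{equation}\label{eq:Q}
S(t)Q(t)=S(b)U_b+\sum_n\int_t^bSr_nU_n\,\dd u,\qquad U(\omega)=Q(t_0).
\end{equation}

Let $z$ collect $W$ and the spike times of $\omega$.
The intensity $r_n$ is locally Lipschitz in $(t,z)$.
For fixed $z$, either $\dot V_n$ has at most one zero, or $V_n\equiv0$, in which case $r_n$ vanishes nearby.
So for each $z$, the function $r_n$ is $C^1$ near $(t,z)$ for all but at most one $t$.
Since $U_n$ and $U_b$ are $C^1$ by induction, dominated convergence shows that $Q$ is $C^1$ in $(t,z)$.
This completes the induction.
The empty history gives $\Loss_\sigma\in C^1$.

\paragraph{One Inter-Event Interval}
Now let $\omega$ be an initial part of a run, so that $t_0<b$ almost surely.
Let $a_0$ be the shift of its last event, or $0$ if it is empty.
By \eqref{eq:Q},
\begin{equation}\label{eq:Qdot}
\dot Q=-\sum_nr_n\Delta_n,\qquad Q(b)=U_b .
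\end{equation}
Apply $D$ to the integrated form of this equation.
For almost every $t$ we obtain $\frac{\dd}{\dd t}(S\,DQ)=-S\sum_n(\Delta_nDr_n+r_nDU_n)$.
Since $DU(\omega)=DQ(t_0)+a_0\dot Q(t_0)$, it follows that
\[
DU(\omega)=-a_0\sum_n(r_n^+\Delta_n)(t_0)+S(b)DU_b+\sum_n\int_{t_0}^bS\,(\Delta_nDr_n+r_nDU_n)\dt .
\]
Let $a^{(n)}(t)$ be the shift that \eqref{eq:shift} would assign to a spike of $n$ at $t$.
For almost every $t$,
\begin{equation}\label{eq:ra}
r_na^{(n)}=-q_n .
\end{equation}
Let $\omega'$ be $\omega$ extended by the random next event, which has time $t'$ and shift $a'$.
If this event is a spike of $n$, then $DU(\omega')=DU_n+a^{(n)}\dot U_n$ at $t'$.
Such a spike has density $Sr_n$, and the event at $b$ has probability $S(b)$.
Therefore
\begin{equation}\label{eq:step1}
DU(\omega)=\E\big(DU(\omega')\mid\omega\big)-a_0\sum_n(r_n^+\Delta_n)(t_0)+\sum_n\int_{t_0}^bS\,(\Delta_nDr_n+q_n\dot U_n)\dt .
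\end{equation}

\paragraph{Partial Integration}
By \eqref{eq:Qdot}, $\frac{\dd}{\dd t}(S\Delta_n)=S\dot U_n-S\sum_mr_m(U_n-U_m)$.
The function $q_n$ is piecewise smooth with finitely many jumps, so
\begin{align}
\int_{t_0}^bSq_n\dot U_n\dt&=(Sq_n^-\Delta_n)(b)-(q_n^+\Delta_n)(t_0)-\int_{(t_0,b)}S\Delta_n\,\dd q_n\nonumber\\
&\quad+\sum_m\int_{t_0}^bS\,q_nr_m(U_n-U_m)\dt .\label{eq:parts}
\end{align}

\paragraph{Competing Spikes}
The last term of \eqref{eq:parts} reflects a change in which of two neurons fires first.
For $m\neq n$, let $U_{mn}(t)=U(\omega,(m,t),(n,t))$.
The jumps of different sources commute, and the loss does not depend on the order of simultaneous spikes.
Hence $U_{mn}=U_{nm}$.
For the same reason, $\Delta_n(b)$ does not depend on whether the spike is inserted before or after the event at $b$.

The array $q_nr_m-q_mr_n$ is antisymmetric, so its sum against $U_{mn}$ vanishes.
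Exchanging indices and then using \eqref{eq:ra}, we find
\begin{align}
\sum_{m\neq n}q_nr_m(U_n-U_m)&=-\sum_{m\neq n}(q_nr_m-q_mr_n)\,U_m\nonumber\\
&=\sum_mr_m\sum_{n\neq m}\big(q_n+r_na^{(m)}\big)(U_{mn}-U_m).\label{eq:pair}
\end{align}
The difference $U_{mn}-U_m$ is the value of $\Delta_n(t)$ on a run in which $m$ has just fired at $t$.
The term $n=m$ may be included, because its coefficient $q_m+r_ma^{(m)}$ is zero.

\paragraph{Summation over Events}
Insert \eqref{eq:parts} and \eqref{eq:pair} into \eqref{eq:step1}, and use $S(t)=\mathbb P(t'>t\mid\omega)$ for $t<b$.
With $\Delta_n$ now evaluated along the run, the result is
\begin{align*}
DU(\omega)=\E\bigg(DU(\omega')+\sum_n\Big\{&-\big((q_n^++r_n^+a_0)\Delta_n\big)(t_0)+\int_{(t_0,t')}\Delta_n\,\dd\nu_n\\
&+\big((q_n^-+r_n^-a')\Delta_n\big)(t')\Big\}\ \bigg|\ \omega\bigg).
\end{align*}
Iterate this identity from the empty history to the terminal event, which takes a bounded number of steps.
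At the start, $DU=\partial\Loss_\sigma/\partial w_{ji}$ and $q_n=r_n=0$.
At the end, $DU=D\Loss$.
The boundary terms at each event add up to $\Delta_n$ times the atom in \eqref{eq:nu}.
This proves Proposition~\ref{prop}.

\paragraph{Sampling the Correction}
We next show that
\begin{equation}\label{eq:nualpha}
\nu_n=DV_n^-\,\alpha_n^V+DI_n\,\alpha_n^I+a\,\alpha_n^{\mathrm p}.
\end{equation}
Between events, $Dr_n=\chi_n\dot\varphi_n$ for almost every $t$, where
\[
\dot\varphi_n=h'(V_n)\dot V_n\,DV_n+h(V_n)\frac{DI_n-DV_n}{\taum}.
\]
So $\nu_n=(\chi_n-\gamma_n)\dot\varphi_n\dt-\varphi_n\,\dd\gamma_n$ there, in agreement with \eqref{eq:alpha}.
At an event other than a spike of $n$, the potential $V_n$ is continuous, and \eqref{eq:jumpV} gives
\[
-[q_n]-[r_n]a=-h(V_n)[\gamma_n]\,DV_n^-+h(V_n)\big(\gamma_n^+[\dot V_n]-[\chi_n\dot V_n]\big)a .
\]
At a spike of $n$, the atom of $\nu_n$ is $q_n^-+r_n^-a=0$, and the atoms in \eqref{eq:alpha} vanish because $h(V_n^+)=0$.
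This proves \eqref{eq:nualpha}.

Given the first run and the chosen point, $\Loss'$ has mean $U_{n_*}(t_*)$.
By \eqref{eq:A} and \eqref{eq:nualpha},
\[
\E(AX\mid\text{first run})=\sum_n\int(U_n-\Loss)\,\dd\nu_n .
\]
The measure $\nu_n$ consists of an adapted density and a bounded number of atoms.
These occur at stopping times and their masses are known at those times, because right limits of the gates are determined by the current state and counters.
The process $Q(t)$ is the bounded right-continuous martingale of conditional expectations of $\Loss$.
Fubini's theorem and optional stopping therefore give $\E\int\Loss\,\dd\nu_n=\E\int Q\,\dd\nu_n$.
Hence $\E(AX)=\E\sum_n\int\Delta_n\,\dd\nu_n$.
Together with \eqref{eq:dual} and Proposition~\ref{prop}, this proves Theorem~\ref{thm:main}(a). \qed

\subsection{Bound on the Output}\label{sec:bound}
\paragraph{Mass of the Probe Measures}
There are at most $K+1$ inter-event intervals.
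On each of them, $\dot V_n$ and $\ddot V_n$ are linear combinations of $e^{-t/\taum}$ and $e^{-t/\taus}$, or of $e^{-t/\taum}$ and $te^{-t/\taum}$ if the time constants agree.
Each has at most one zero unless it vanishes identically.
So $V_n$ has at most one rise per interval, and by Rolle's theorem $\gamma_n$ switches at most twice in the interior.
It may switch once more at the right endpoint.

Since $h$ is nondecreasing with values in $[0,1/\sigma]$, the term $h'(V_n)\dot V_n$ contributes at most $1/\sigma$ per interval, and the atoms of $\alpha_n^V$ contribute at most $3/\sigma$.
The two terms $h(V_n)/\taum$ contribute at most $2T/\sigma$ in total.
Both $\gamma_n^+[\dot V_n]$ and $[\chi_n\dot V_n]$ lie between $0$ and $[\dot V_n]$, so each atom of $\alpha^{\mathrm p}_n$ has size at most $\max|w_{ji}|/\sigma$.
For every $M\in[1,\infty]$, we conclude that
\begin{equation}\label{eq:Z}
Z\leq\frac N\sigma\big(4(K+1)+2T+K\max|w_{ji}|\big)\leq\frac{4NB}{\sigma}.
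\end{equation}

\paragraph{Size of the Partial Derivatives}
Let $M<\infty$. We claim that $\max(|DV_n|,|DI_n|)\leq c_n$ at all times.
This is true initially.
The left side does not increase under the free dynamics, since $DI_n$ decays and $DV_n$ relaxes towards it.
If the claim holds before a spike, then \eqref{eq:shift} and \eqref{eq:gate} give $|a|\leq\bar a\leq M$.
Comparing \eqref{eq:jumps} with \eqref{eq:counter}, and using $\taum,\taus\geq1$, shows that it holds afterwards.

All currents, and all weights used in the updates, are bounded by $B$.
Hence $c_n\leq1+K(1+BM)\leq2B^2M$, and so $|X|\leq2B^2M$.
Also $|\Loss'-\Loss|\leq2\Lambda(1+T)\leq2\Lambda B$.
Equations \eqref{eq:DL} and \eqref{eq:Z} now give
\[
|D\Loss|\leq2\Lambda NTB^2M+3\Lambda KM\leq5\Lambda NB^3M,\qquad |AX|\leq16\Lambda NB^4M/\sigma .
\]
By \eqref{eq:dual}, this proves Theorem~\ref{thm:main}(b). \qed

\subsection{Vanishing Noise}
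\paragraph{Overshoot}
Generate the run by letting each neuron fire when the integral of its intensity since its last spike, or since time $0$, reaches a fresh standard exponential variable.
At most $K_0+1$ such variables are used per neuron.
Let $\xi$ be the maximum of these $N(K_0+1)$ variables.
The quantity $H(V_n)$ is zero at time $0$ and after each reset, and its time derivative is at most $r_n$.
Thus $H(V_n)\leq\xi$ throughout.
Since $H(\vartheta+v)\geq v/\sigma-1$, the overshoot satisfies
\begin{equation}\label{eq:Y}
Y:=\sup_{n,t}\max(V_n(t)-\vartheta,0)\leq\sigma(1+\xi).
\end{equation}
In particular $(\E Y^p)^{1/p}=\mathcal O(\sigma)$, and $\mathbb P(Y>\eta)=\mathcal O(e^{-\eta/\sigma})$ for fixed $\eta>0$.

\paragraph{Regular Weights}
Let $W$ be regular, and let $m_k$ be the neuron that fires the $k$th noise-free spike.
Surround these spikes by disjoint small closed windows in $(0,T)$ that contain no input times.
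We can choose the windows and $u>0$ so that $V_{m_k}$, continued without its reset, has slope at least $2u$ in window $k$.
We can also arrange that every potential stays below $\vartheta$ by a fixed margin, except for $V_{m_k}$ in window $k$ before its spike.

For small $\eta>0$, we claim that a run with $Y\leq\eta$ has the same word as the noise-free run.
We also claim that its spike times are smooth functions of the potentials $\theta_k\in[\vartheta,\vartheta+Y]$ at which its spikes occur.
Suppose this holds for the first $k-1$ spikes.
After the last of these, and until the next, the state is within $\mathcal O(\eta)$ of the noise-free state continued without spike $k$.
So no other neuron can fire first before the end of window $k$, and $m_k$ cannot fire before that window.
Inside the window, $V_{m_k}$ has slope at least $u$ and would end above $\vartheta+\eta$.
It must therefore fire there, and the implicit function theorem expresses $t_k$ smoothly in terms of $\theta_1,\dots,\theta_k$ and $W$.
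After the last spike, the margin excludes further spikes.
This proves the claims.

On such a run, $\bar a\leq c_m^-/u$ at each neuron spike.
By \eqref{eq:counter}, the counters are bounded by a constant $C_1$ that does not depend on $M$ or $\sigma$.
Let $M\geq M_0=1+C_1/u$.
Whenever $V_n>\vartheta$, we then have $\chi_n=\gamma_n=1$, and no event occurs except the neuron's own spike.
So all spikes have open gates and $Z=0$.
By \eqref{eq:shift} and \eqref{eq:dual}, $G$ is the gradient of the loss at fixed thresholds $\theta_k$.
Both $G$ and $\Loss$ are smooth functions of these thresholds, and they equal $\nabla\Loss_0(W)$ and $\Loss_0(W)$ when all $\theta_k=\vartheta$.
Thus
\[
\|G-\nabla\Loss_0(W)\|+|\Loss-\Loss_0(W)|\leq CY\qquad\text{on }\{Y\leq\eta\}.
\]
On the complement, $\Loss$ is bounded, and $\|G\|\leq C/\sigma^2$ by Theorem~\ref{thm:main}(b) and $M\leq1/\sigma$.
With \eqref{eq:Y}, this proves Theorem~\ref{thm:limit}(a).
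It also shows that
\begin{equation}\label{eq:conv}
\Loss_\sigma(W)=\Loss_0(W)+\mathcal O(\sigma)\qquad\text{at every regular }W.
\end{equation}

\paragraph{Crossing Critical Weights}
By Theorem~\ref{thm:main}(a), the integral in Theorem~\ref{thm:limit}(b) equals $\Loss_\sigma(W_1)-\Loss_\sigma(W_0)$.
So (b) follows from \eqref{eq:conv}.
If almost every $W$ is regular, then \eqref{eq:conv} and the locally uniform bound on the loss give $\Loss_\sigma\to\Loss_0$ in $L^1_{\mathrm{loc}}$.
The gradients then converge as distributions.
It remains to verify the two cases listed in (c).

\subsection{Size of the Critical Set}
The regular pairs $(W,x_0)$ form an open set, by the window argument above, so Fubini's theorem applies to the critical pairs.
Call a threshold hit \emph{bad} if it violates the definition of regularity.

\paragraph{Almost Every Initial State}
It suffices to fix $W$ and show that the critical $x_0$ form a null set.
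For rational $\rho\in[0,T)$, let $O_\rho$ be the open set of initial states with no bad hit up to time $\rho$ and no event at $\rho$.
On $O_\rho$, the map $x_0\mapsto(V(\rho),I(\rho))$ is a local diffeomorphism.
Indeed, the free flow is invertible and inputs act by translation.
At a spike of $m$, the linearized jump multiplies the perturbation of $V_m$ by $I_m/(I_m-\vartheta)\neq0$ and changes the other coordinates by multiples of that perturbation, so it is invertible too.

Let $\mathcal N_\rho$ be the set of states at time $\rho$ whose free trajectory satisfies one of the following conditions:
$V_n=I_n=\vartheta$ at some time; $V_n=V_m=\vartheta$ with $n\neq m$ at some time; or $V_n=\vartheta$ at an input time or at $T$.
The first two conditions describe the union of a smooth one-parameter family of affine subspaces of codimension two, and the third describes finitely many hyperplanes.
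So $\mathcal N_\rho$ is null, and so is its preimage in $O_\rho$.
Every critical $x_0$ lies in such a preimage, for a rational $\rho$ just before its first bad hit.
A countable union completes the proof.

\paragraph{Feed-Forward Networks at Rest}
Order the neurons so that each receives spikes only from inputs and earlier neurons.
Fix the incoming weights of the neurons before $n$.
Let $F$ be the finite set consisting of their spike times, the input times and $T$.
It suffices to show that, for almost all incoming weights of $n$, its hits are transversal and avoid $F$.
A neuron with no incoming synapses has no hits.
Otherwise, use polar coordinates for its incoming weights.
Because the neuron starts at rest, scaling these weights has the same effect on its spike times as scaling its threshold inversely.
So we may fix them and vary its threshold $\theta>0$.

Consider the open set of $\theta$ for which the first $k\geq0$ hits exist, are transversal and avoid $F$.
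There the times $t_1,\dots,t_k$ of these hits are smooth in $\theta$.
Let $v(t)$ be the potential without any resets.
From $t_k$ until the next hit,
\[
V_n(t)-\theta=f(t,\theta):=v(t)-\theta-\theta\sum_{l\leq k}e^{-(t-t_l(\theta))/\taum}.
\]
If all $\dd t_l/\dd\theta$ are positive, then $\partial f/\partial\theta\leq-1$, and a transversal next hit also has positive derivative.
By induction, $\partial f/\partial\theta\leq-1$ for every $k$.
The next hit therefore lies in $F$ only for isolated values of $\theta$.
Outside $F$, the equation $f=0$ defines a smooth curve.
A tangential hit makes $\theta$ a critical value of the projection of this curve to the $\theta$-axis, and these values form a null set by Sard's theorem.
Taking the union over $k$ and $n$ completes the proof of Theorem~\ref{thm:limit}. \qed

\end{document}
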